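# Sharp Limits for Estimating Calibration Error from Survival Data When Predicted Risk Curves Cross

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing confidence intervals for the mean squared calibration error of a survival risk score assume that the outcome distribution is twice differentiable in the score. We determine how far this assumption can be removed for smooth prediction models whose risk curves cross, meaning that their level and slope vary independently across patients. We assume a bounded covariate density, smooth score densities, positivity, and a censoring hazard that is a Lipschitz function of a score. No smoothness of the outcome distribution is required. For the calibration error averaged over a window of landmark times of length $h$, the minimax risk has exact order $n^{-1/2}+\rho$, where $\rho^2=\log(e+n^2h)/(1+n^2h)$. When the model is correct, the shortest uniformly valid confidence intervals have length of order $\rho$. Both rates are attained by a sum over crossings of predicted curves. At a single landmark, root-$n$ asymptotic normality holds outside a set of landmarks of Hausdorff dimension at most $1/2$, and no estimator can lower this dimension.

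## 1. Introduction

A survival model reports a risk $R_t=m(t,X)$ that the event time $T$ falls before $t$, given covariates $X$. Yadlowsky, Basu and Tian (2019) proposed to assess it at a landmark time $t_0$ through the value at $t=t_0$ of

$$\theta(t)=\mathbb E\big[w(R_t)\{\gamma_t(R_t)-R_t\}^2\big],\qquad \gamma_t(r)=P(T\le t\mid R_t=r),$$

where $w$ is a weight function. They gave a root-$n$ asymptotically normal estimator for right-censored data when $P(T\le t\mid R_{t_0}=r)$ is twice differentiable, and they asked for tighter intervals.

Later work, on binary outcomes, shows that some restriction is needed. Without one, no estimator is uniformly consistent (Angelopoulos et al., 2024, Theorem 12.5; Chatterjee and Barber, 2026). If the calibration curve is $s$-Hölder, the smallest detectable squared error has order $n^{-4s/(4s+1)}$ (Lee et al., 2023), and Sun et al. (2024) construct confidence intervals under smoothness conditions. Chatterjee and Barber (2026) obtain bias $O(1/n)$ for curves of bounded variation. Ciosek et al. (2026) create smoothness by adding noise to the score, which changes the predictor being assessed.

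The obstacle is that no two patients have the same continuous score. Survival models offer a way around it. When the predicted curves of two patients cross, they have exactly the same score at the crossing time, and so they are replicates for that landmark. We use this to study $\theta(t_0)$ and its average over an interval $W\ni t_0$ of length $h$,

$$\Theta=\frac1h\int_W\theta(t)\,dt .$$

**Technical Significance** Under Assumptions 1–4 below, which restrict the outcome distribution only through positivity, we prove two pairs of matching bounds. Put

$$\rho=\left\{\frac{\log(e+n^2h)}{1+n^2h}\right\}^{1/2}.$$

- Over laws with $\Theta\le\tau\le1$, the minimax risk has order $\min\{\tau,\sqrt{\tau/n}+\rho\}$ for all $n$ and $h$ (Theorems 1 and 3). Uniform consistency is therefore possible exactly when $n^2h\to\infty$, and a uniform root-$n$ rate exactly when $h\gtrsim(\log n)/n$. For fixed $h$, the resolution near calibration is $\sqrt{\log n}/n$. This is finer than the single-landmark rate of every Hölder class.
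- The original parameter $\theta(t_0)$ has a root-$n$ asymptotically normal estimator for all $t_0$ outside a set of Hausdorff dimension at most $1/2$. The value $1/2$ is optimal over all estimators (Theorems 2 and 4).

Several of the ideas have precedents. Lavergne and Patilea (2012) average a kernel test statistic over single-index directions, in order to test a regression model. Our crossing identity is a Rice formula (see Azaïs and Wschebor, 2009), related to the energy computation of Kaufman (1968). Lemma 3 adapts the smoothing effect of generic projections (Falconer, 1982; Peres and Schlag, 2000) and of velocity averages (Golse et al., 1988) to a response that jumps in time. The lower bounds use random-sign priors (Ingster and Suslina, 2003) and a Cantor construction in the spirit of Kaufman and Mattila (1975).

**Clinical Relevance** Smoothness of a calibration curve cannot be verified from a validation cohort. The conditions that replace it concern the prediction model and the covariates. They allow covariate-dependent hazard shapes and exclude proportional hazards with a common baseline, for which averaging over landmarks does not help (Section 4).

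## 2. Methods

We observe $n$ independent copies of $(X,U,D)$, where $U=\min(T,C)$, $D=\mathbf 1\{T\le C\}$ and $C$ is the censoring time. Landmarks lie in $\mathcal T=[t_1,t_2]\subset(0,\infty)$, and $W\subset\mathcal T$ is closed. Write $R=R_{t_0}$, let $p_t$ be the density of $R_t$, and set

$$\Delta_t(r)=\gamma_t(r)-r,\qquad G(u\mid r)=P(C\ge u\mid R=r),\qquad e_t=\frac{D\mathbf 1\{U\le t\}}{G(U\mid R)}-R_t .$$

Dots denote time derivatives. The interval $[a,b]\subset(0,1)$ and the constants $\epsilon,L>0$ refer to the assumptions in Section 2.3.

### 2.1. Interpretation and window choice

With constant weight, $\Theta$ is the calibration component of the integrated Brier score of Graf et al. (1999). For two covariate values, define the crossing measure

$$\kappa(x,x';dt)=\frac1h\sum_s\frac{\delta_s(dt)}{|\dot m(s,x)-\dot m(s,x')|}.\tag{1}$$

The sum runs over those $s\in W$ at which $m(s,x)=m(s,x')$ and the slopes differ. Lemma 1 shows that, for two independent patients,

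$$\Theta=\mathbb E\int\frac{w(R_t)}{p_t(R_t)}\,e_t\,e_t'\;\kappa(X,X';dt).\tag{2}$$

If $p_t$ and $G$ are known, the sample version of (2) is exactly unbiased and has no bandwidth. The quantity $n^2h$ can be read as the order of the number of crossings. The logarithm in $\rho$ comes from nearly tangential ones.

### 2.2. Estimator

Let $n\ge8$ be divisible by four, and split the sample into equal folds $I_0,\dots,I_3$ with empirical measures $\mathbb P_0,\dots,\mathbb P_3$. The use of separate folds for the nuisance estimates follows Newey and Robins (2018). Let $k$ be the power of two in $[n/\log^2n,\,2n/\log^2n)$, and divide $[a,b]$ into $k$ bins of equal length $\ell$.

From fold $I_l$, $l=1,2$, estimate $1/G(u\mid r)$ for $r$ in bin $B$ by

$$\widehat Z_l(u,r)=\min\{Z_B(u),\,4e^{Lt_2}/\epsilon\},\qquad Z_B(u)=\prod_{s\le u}\Big(1+\frac{dN_B(s)}{Y_B(s)}\Big).$$

Here $N_B$ counts the censorings, and $Y_B$ the patients at risk, among members of the fold with $R\in B$. Put $\widehat e^{\,l}_t=D\mathbf 1\{U\le t\}\widehat Z_l(U,R)-R_t$.

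Let $K_\nu$ be the uniform density on $[-\nu,\nu]$, with $\nu=\epsilon n^{-1/3}$. Put $\tilde p_t(r)=\mathbb P_3K_\nu(R_t-r)$ and $\widehat\omega_t=w/\max(\tilde p_t,\epsilon/2)$. Compute

$$\frac1{|I_0|(|I_0|-1)}\sum_{i\ne j\in I_0}\int\widehat\omega_t(R_{it})\,\widehat e^{\,1}_{it}\,\widehat e^{\,2}_{jt}\;\kappa(X_i,X_j;dt).\tag{3}$$

The estimator $\widehat\Theta$ is the average of (3) over the four cyclic relabelings of the folds. The single-landmark estimator $\widehat\theta$ is defined in the same way, with (1) replaced by

$$\kappa(x,x';dt)=\ell^{-1}\mathbf 1\{m(t_0,x)\text{ and }m(t_0,x')\text{ lie in the same bin}\}\,\delta_{t_0}(dt).\tag{4}$$

### 2.3. Asymptotic properties and inference

**Assumption 1** *$X$ has a bounded density and lies in a compact set $\mathcal X\subset\mathbb R^d$. The function $m$ is $C^\infty$ near $\mathcal T\times\mathcal X$. On that set it is nondecreasing in $t$, with values in $[2\epsilon,1-2\epsilon]$. For all $s,t\in\mathcal T$, the map*

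$$\Phi_{t,s}(x)=\Big(m(t,x),\ \frac{m(s,x)-m(t,x)}{s-t}\Big),\qquad \Phi_{t,t}=(m,\dot m),$$

*has a derivative of rank two at every point of $\mathcal X$.*

**Assumption 2** *On $[a,b]$, $p_t\ge\epsilon$ and $|p_t''|\le L$ for all $t\in\mathcal T$. The weight $w\ge0$ has bounded variation and positive integral, and vanishes outside $[a+\epsilon,b-\epsilon]$.*

**Assumption 3** *$C\perp\!\!\!\perp(T,X)\mid R$. On $[0,t_2]$, $C$ has a conditional hazard $\lambda(u\mid r)\le L$ that is $L$-Lipschitz in $r$. Moreover, $R\in[a,b]$ whenever $w(R_t)>0$ for some $t\in W$.*

**Assumption 4** *$P(T>t_2\mid R)\ge\epsilon$.*

Assumption 1 is the crossing condition. On a short enough interval $\mathcal T$, its rank condition only needs checking at $s=t=t_0$. Assumptions 2 and 3 correspond to the conditions of Yadlowsky et al. on the score density, the weight and the censoring. The independence in Assumption 3 is stronger than their $C\perp\!\!\!\perp T\mid R$, because several scores are now involved. Its last sentence holds automatically for short windows. Nothing corresponds to their differentiability condition on the outcome.

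Let $M(u)=\mathbf 1\{U\le u,D=0\}-\int_0^{u\wedge U}\lambda(s\mid R)\,ds$, and define

$$\varphi_t=w(R_t)\{2\Delta_t(R_t)e_t-\Delta_t(R_t)^2\}+2\int_0^{t_2}\frac{\mathbb E[w(R_t)\Delta_t(R_t)\mathbf 1\{T\le t\}\mid T\ge u,R]}{G(u\mid R)}\,dM(u).$$

**Theorem 1** *Under Assumptions 1–4,*

$$\mathbb E|\widehat\Theta-\Theta|\le c_1\big(\sqrt{\Theta/n}+\rho\big),$$

*where $c_1$ does not depend on $n$, $W$ or the conditional law of $T$. For a fixed window and a fixed law,*

$$\sqrt n(\widehat\Theta-\Theta)\xrightarrow{d}\mathsf N\Big(0,\operatorname{Var}\frac1h\int_W\varphi_t\,dt\Big).$$

**Theorem 2** *Under Assumptions 1 and 2, each law of $(X,T)$ has a set $\mathcal E\subset\mathcal T$ of Hausdorff dimension at most $1/2$ with the following property. If $t_0\notin\mathcal E$ and Assumptions 3 and 4 hold with $W=\{t_0\}$, then*

$$\sqrt n\{\widehat\theta-\theta(t_0)\}\xrightarrow{d}\mathsf N(0,\operatorname{Var}\varphi_{t_0}).$$

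*Here the independence in Assumption 3 may be weakened to $C\perp\!\!\!\perp T\mid R$.*

Both proofs are in Appendix A. The function $\varphi_{t_0}$ is the influence function of Yadlowsky et al., written in augmented inverse-weighting form. Theorem 2 thus recovers their limit at almost every landmark without smoothness of the outcome. When the limiting variance is positive, a Student interval computed from a fixed number of disjoint subsamples has asymptotically exact coverage.

For a finite-sample guarantee, Markov's inequality shows that

$$\widehat{\mathrm{CI}}=\big\{\vartheta\ge0:\ |\widehat\Theta-\vartheta|\le20c_1(\sqrt{\vartheta/n}+\rho)\big\}$$

covers $\Theta$ with probability at least 95%. This set is an interval. Since $1/n\lesssim\rho$, its points satisfy $\vartheta\lesssim|\widehat\Theta|+\rho$, so its expected length is $O(\sqrt{\Theta/n}+\rho)$.

## 3. Lower bounds

Fix any model, covariate law, weight and censoring law satisfying Assumptions 1–3. Let $\mathcal P$ consist of all conditional laws of $T$ given $X$ that satisfy Assumption 4. The next two results hold even for procedures that know the covariate law and see the uncensored event times.

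**Theorem 3** *There is $c>0$ such that, for all $n$, $W$ and $0<\tau\le1$,*

$$\inf_{\widetilde\Theta}\ \sup_{P\in\mathcal P:\ \Theta\le\tau}\mathbb E_P|\widetilde\Theta-\Theta|\ \ge\ c\min\{\tau,\sqrt{\tau/n}+\rho\}.$$

*Every interval with 95% coverage over $\mathcal P$ has expected length at least $c\rho$ at a law with $P(T\le t\mid X)=R_t$ on $\mathcal T$.*

*For any integer $q\ge1$, both statements remain true when $\mathcal P$ is restricted to laws for which $P(T\le t\mid X=x)-m(t,x)$ has $C^q(\mathcal T\times\mathcal X)$ norm at most one. The constant $c$ then also depends on $h$ and $q$.*

The better of $\widehat\Theta$ and the constant estimator zero attains this bound. For a fixed window, assuming any finite number of derivatives of the true risk therefore leaves the rate unchanged, including its logarithm.

**Theorem 4** *Under Assumptions 1 and 2, let $\tilde\theta_n(t)$ be any estimators that are jointly measurable in $t$ and the uncensored sample. There are a law with $P(T>t_2\mid X)\ge\epsilon$ and a compact set $F\subset\mathcal T$ of Hausdorff dimension at least $1/2$ such that*

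$$\limsup_{n\to\infty}P\big(\sqrt n\,|\tilde\theta_n(t)-\theta(t)|>\log n\big)\ge3/4\qquad\text{for every }t\in F.$$

The proofs are in Appendices B and C.

## 4. Weibull Example

Let $m(t,x)=\Psi(x_1+x_2\log t)$ with $x_2>0$, where $\Psi(z)=1-\exp(-e^z)$. This is a Weibull model with patient-specific scale and shape, and $X$ may be taken to be the pair of fitted parameters. The gradient of $m(t,\cdot)$ is $\Psi'\cdot(1,\log t)$, so gradients at distinct times are linearly independent. The Jacobian determinant of $(m,\dot m)$ is $(\Psi')^2/t>0$. Assumption 1 therefore holds for any bounded density with compact support in $\{x_2>0\}$.

Two patients cross at most once, at

$$t_{ij}=\exp\{-(X_{i1}-X_{j1})/(X_{i2}-X_{j2})\}.$$

If their common risk there is $r$, the denominator in (1) is $\Psi'(\Psi^{-1}(r))\,|X_{i2}-X_{j2}|/t_{ij}$. The same formulas cover log-logistic and log-normal models.

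A common shape gives the opposite conclusion. Suppose that each $R_t\in[2\epsilon,1-2\epsilon]$ is a strictly increasing function of $R$, as under proportional hazards, and that $R$ has a bounded density. Put $\bar w=h^{-1}\int_W\mathbb Ew(R_t)\,dt$. In the notation of Appendix B, take $f=\epsilon S_{\lfloor R/\ell\rfloor}$ with independent signs $S_j$. Then $\Theta=\epsilon^2\bar w$ for every choice of signs. By Lemma 4, the mixture of these laws becomes indistinguishable from the calibrated law as $\ell\to0$. The minimax risk is thus at least $\epsilon^2\bar w/2$ for every $n$ and $h$. This is the usual hardness argument for binary outcomes.

## 5. Discussion

For models with crossing curves, two numbers describe how far smoothness of the outcome can be dispensed with. Uniform root-$n$ estimation needs a window of length $(\log n)/n$. Without a window, it fails on a set of landmarks whose dimension can be as large as $1/2$, and need not be larger.

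The results have limitations. Theorem 2 is pointwise in the law and cannot certify that a prespecified landmark lies outside $\mathcal E$. The constant in $\widehat{\mathrm{CI}}$ is conservative, and we report no numerical experiments. The constants also deteriorate as a model approaches proportional hazards. In particular, the theory does not cover the pooled cohort equations examined by Yadlowsky et al., which have proportional hazards within each race and sex group.

## Appendix A. Proof of Theorems 1 and 2

Constants in $\lesssim$ do not depend on $n$, $W$ or the conditional law of $T$. We write $O_{L^1}(x)$ for a term whose expected absolute value is $\lesssim x$.

**Consequences of Assumption 1** Choose a finite measure $Q$ that is at least as large as the law of $X$ and has a smooth density, compactly supported where the rank condition holds. Locally, and uniformly for nearby $(t,s)$, the map $\Phi_{t,s}$ can be completed to a diffeomorphism by $d-2$ coordinates. Use a finite partition of unity, change variables, and integrate out these coordinates. This shows that $\Phi_{t,s}$ has a density $q_{t,s}$ under $Q$. By compactness of $\mathcal T^2$, its support and $C^1$ norm are bounded uniformly in $(t,s)$.

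Hence there is a constant $A$ that bounds $|\dot m|$, $|\ddot m|$ and the densities of $R_t$ and $(R_t,\dot R_t)$, and such that

$$\text{the density of }(R_t,R_s)\text{ is at most }A/|t-s|.\tag{5}$$

**The crossing identity** We treat both estimators together.

- For (1), let $\mu$ be uniform on $W$ and let $\Pi$ be the identity.
- For (4), let $\mu=\delta_{t_0}$, let $\Pi=\Pi_k$ average over the bins and vanish outside $[a,b]$, and redefine $\rho=\sqrt k/n$.

Let $O=(X,T,C)$, and let $O'$ be an independent copy. Call a process $\mathsf a_t(O)$ *admissible* if it is bounded, jointly measurable, and continuous in $t$ except possibly at $T$. Put $g^{\mathsf a}_t(r)=p_t(r)\mathbb E[\mathsf a_t\mid R_t=r]$, and $g_t=g^e_t=p_t\Delta_t$. Taking upper limits of difference quotients in $r$ gives jointly Borel versions that are valid for every $t$.

**Lemma 1** *For admissible $\mathsf a,\mathsf b$ and bounded Borel $\omega$,*

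$$\mathbb E\int\omega_t(R_t)\,\mathsf a_t(O)\,\mathsf b_t(O')\,\kappa(X,X';dt)=\iint\omega_t\,g_t^{\mathsf a}\,\Pi g_t^{\mathsf b}\,dr\,\mu(dt).\tag{6}$$

*The total mass of $\kappa$ is a sum $\kappa'+\kappa''$ of nonnegative terms with $\mathbb E\kappa'+\|\kappa''\|_2/n\lesssim\rho$.*

**Proof** For (4), the identity is immediate, and we take $\kappa'=0$, since the total mass has second moment $O(k)$.

For (1), put $\Gamma_t=R_t-R_t'$. The pair $(\Gamma_t,\dot\Gamma_t)$ has density at most $A$, and $|\dot\Gamma|,|\ddot\Gamma|\le2A$. First let $\omega$ be continuous, and let $\chi$ be bounded, continuous and zero on $[-\delta,\delta]$. We claim that, as $\nu\to0$,

$$\int_WK_\nu(\Gamma_t)\chi(\dot\Gamma_t)\,\omega_t(R_t)\mathsf a_t\mathsf b'_t\,dt\ \longrightarrow\sum_{t\in W:\,\Gamma_t=0\ne\dot\Gamma_t}\frac{\chi(\dot\Gamma_t)}{|\dot\Gamma_t|}\,\omega_t(R_t)\mathsf a_t\mathsf b'_t\tag{7}$$

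almost surely and boundedly.

Partition $W$ into intervals of length at most $\delta/(4A)$. On any of them where $\chi(\dot\Gamma)$ is not identically zero, $|\dot\Gamma|\ge\delta/2$ throughout, so we may change variables from $t$ to $\Gamma_t$. Almost surely $\Gamma$ vanishes neither at a partition point nor at $T$ or $T'$, because each score has a density. This proves (7).

Taking expectations with $\omega=\mathsf a=\mathsf b=1$ gives

$$\mathbb E\sum_{t\in W:\,\Gamma_t=0\ne\dot\Gamma_t}\frac{\chi(\dot\Gamma_t)}{|\dot\Gamma_t|}\le Ah\int_{-2A}^{2A}\chi(y)\,dy\qquad(\chi\ge0).\tag{8}$$

This is an inequality between Radon measures on $\mathbb R\setminus\{0\}$, so it extends to all Borel $\chi\ge0$.

Now take $0\le\chi\le1$ equal to one outside $[-2\delta,2\delta]$. Replacing $\chi$ by one changes the expectation of either side of (7) by $O(\delta h)$, uniformly in $\nu$. After this replacement, the left side has expectation $\int_W\int\omega_tg_t^{\mathsf a}(K_\nu*g_t^{\mathsf b})\,dr\,dt$. Letting $\nu\to0$ and then $\delta\to0$ proves (6) for continuous $\omega$. Both sides of (6) define finite signed measures acting on $\omega$, so it holds for bounded Borel $\omega$.

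If $n^2h<1$, take $\kappa''=0$ and apply (8). Otherwise let $\kappa'$ collect the crossings with $|\dot\Gamma_t|\le\delta=(n^2h)^{-1/2}$. By (8), $\mathbb E\kappa'\le2A\delta$. Also by (8), the diagonal terms of $(\kappa'')^2$ have expectation $\lesssim h^{-1}\log(e+1/\delta)$.

By Taylor's theorem, distinct crossings counted in $\kappa''$ are more than $\delta/A$ apart. Fatou's lemma and (5) therefore bound the expected off-diagonal terms by

$$h^{-2}\liminf_{\nu\to0}\iint_{s,t\in W,\ |s-t|>\delta/A}\mathbb E\,K_\nu(\Gamma_t)K_\nu(\Gamma_s)\,ds\,dt\lesssim h^{-1}\log(e+1/\delta).$$

Thus $\|\kappa''\|_2/n\lesssim\rho$. ∎

**The censoring weights** For $T\le t_2$ and $R\in[a,b]$, put $\xi_l=\widehat Z_l(T,R)G(T\mid R)-1$. Put $\xi_l=0$ otherwise. This amounts to setting $\widehat Z_l=1/G$ at arguments that do not enter (3). The function $\xi_l$ is bounded. Below, $P(\cdot)$ integrates over a new observation with the folds held fixed.

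**Lemma 2** *For every nonrandom $\phi(T,X)\in L^2$,*

$$\mathbb E\{P(\phi\xi_l)\}^2\lesssim\|\phi\|_2^2/n.\tag{9}$$

*Moreover, $\mathbb EP\xi_l^2\to0$. If $\phi$ is fixed, bounded, and zero unless $T\le t_2$ and $R\in[a,b]$, then*

$$P(\phi\xi_l)=\mathbb P_l\int_0^{t_2}\frac{\mathbb E[\phi\mid T\ge u,R]}{G(u\mid R)}\,dM(u)+o_P(n^{-1/2}).\tag{10}$$

**Proof** Let $M_B$ be the sum of the martingales $M$ over members of the fold with $R\in B$. These sums are orthogonal across bins, and $d\langle M_B\rangle\le LY_B\,du$. Put $\bar Y_B(u)=\mathbb EY_B(u)$, which has order $n/k$ on $[0,t_2]$. Define

$$d\eta_B(u)=\{1+\eta_B(u-)\}\,\mathbf 1\{Y_B(u)\ge\bar Y_B(t_2)/2\}\,\frac{dM_B(u)}{Y_B(u)},\qquad\eta_B(0)=0.$$

The $\eta_B$ are orthogonal martingales with $0\le1+\eta_B\le n+1$. The martingale isometry and Gronwall's inequality give $\mathbb E\eta_B(u)^2\lesssim k/n$.

By binomial tail bounds, outside an event of probability $O(e^{-c\log^2n})$ we have $Y_B(t_2)\ge\bar Y_B(t_2)/2$ and $Y_B(0)+1\le2\bar Y_B(0)$. Telescoping the product then gives

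$$Z_B\le\{Y_B(0)+1\}/Y_B(t_2)\le4e^{Lt_2}/\epsilon,$$

so the truncation is inactive. The exponential formula also gives $1+\eta_B(u)=Z_B(u)\exp(-\int_0^u\bar\lambda_B)$, where $\bar\lambda_B$ is the average hazard in the risk set. This average is within $L\ell$ of $\lambda(\cdot\mid r)$ for every $r\in B$.

Consequently, for $T\le t_2$ and $R\in B$, the difference $\xi_l-\eta_B(T)$ has mean square $O(k^{-2})=o(1/n)$, uniformly in $(T,R)$. This proves $\mathbb EP\xi_l^2\to0$. We may assume that $\phi$ vanishes when $T>t_2$. Orthogonality then gives

$$\mathbb E\Big\{\sum_BP\big(\phi\,\eta_B(T)\mathbf 1_{R\in B}\big)\Big\}^2\lesssim\frac kn\sum_B\{P(|\phi|\mathbf 1_{R\in B})\}^2\lesssim\frac{\|\phi\|_2^2}n,$$

which proves (9).

Next let $\eta_B^0(u)=\int_0^udM_B/\bar Y_B$. The isometry, the bound on $\mathbb E\eta_B^2$ and $\operatorname{Var}Y_B\le\bar Y_B$ give $\mathbb E\{\eta_B(u)-\eta^0_B(u)\}^2\lesssim(k/n)^2$. By the same orthogonality argument, replacing $\eta_B$ by $\eta_B^0$ costs $O(k/n^2)=o(1/n)$ in mean square.

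Fubini's theorem writes the resulting sum as $\mathbb P_l\int_0^{t_2}c_k(u,R)\,dM(u)$, where

$$c_k(u,r)=\frac{\mathbb E[\phi\mathbf 1\{T\ge u\}\mid R\in B]}{P(U\ge u\mid R\in B)}\quad(r\in B),$$

and $c_k=0$ outside $[a,b]$. As the dyadic bins shrink, $c_k$ converges boundedly and almost everywhere to the integrand in (10). One more use of the isometry completes the proof. ∎

**Expansion of the estimator** Condition on folds 1–3. Write

$$\mathcal B(\mathsf a,\mathsf b)=\int\widehat\omega_t(R_t)\mathsf a_t(O)\mathsf b_t(O')\,\kappa(X,X';dt),$$

so that (3) is a U-statistic with kernel $H=\mathcal B(\widehat e^{\,1},\widehat e^{\,2})$. Define

$$z^l_t=\mathbf 1\{T\le t\}\xi_l,\qquad f^1_t=\widehat\omega_t\Pi g_t,\qquad f^2_t=\Pi(\widehat\omega_tg_t),\qquad\phi_l=\int f_t^l(R_t)\mathbf 1\{T\le t\}\,\mu(dt).$$

Assumption 3 gives $g^{\widehat e^{\,l}}=g+g^{z^l}$. Multiplying an admissible process by a bounded function of $O$ preserves admissibility, so (6) also determines conditional expectations. It gives

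$$\begin{aligned}
\mathbb E[H\mid O]&=\int f^1_t(R_t)\widehat e^{\,1}_t(O)\,\mu(dt)+\mathbb E[\mathcal B(\widehat e^{\,1},z^2)\mid O],\\
\mathbb E[H\mid O']&=\int f^2_t(R'_t)\widehat e^{\,2}_t(O')\,\mu(dt)+\mathbb E[\mathcal B(z^1,\widehat e^{\,2})\mid O'],\\
\mathbb EH&=\iint\widehat\omega\,g\,\Pi g\,dr\,d\mu+P(\phi_1\xi_1)+P(\phi_2\xi_2)+\mathbb E\mathcal B(z^1,z^2).
\end{aligned}$$

The Hoeffding decomposition produces three kinds of remainder:

1. The degenerate part of the U-statistic.
2. The operator $\mathbb P_0-P$ applied to the last term of either of the first two lines. That term has the form $\int\mathcal K(\cdot,o')\xi_l(o')\,dP(o')$, with $\mathcal K$ independent of fold $l$.
3. The term $\mathbb E\mathcal B(z^1,z^2)=\iint\mathcal K\,\xi_1\xi_2\,dP\,dP$, with $\mathcal K$ independent of folds 1 and 2.

In each case the kernel is bounded by a constant times $\kappa'+\kappa''$. Split it in proportion to these two terms. The first part contributes $O(\mathbb E\kappa')$ in $L^1$. The second contributes $O(\|\kappa''\|_2/n)$ in $L^2$. In case 1 this is the variance formula for degenerate U-statistics. In case 2 it follows from the variance of a sample mean and (9). In case 3 it follows by applying (9) twice. All three remainders are therefore $O_{L^1}(\rho)$.

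On the support of $w$, Assumption 2 shows that $\tilde p_t$ has bias and variance $O(n^{-2/3})$. Also,

$$p_t^2/\max(\tilde p_t,\epsilon/2)=p_t-(\tilde p_t-p_t)+O\{(\tilde p_t-p_t)^2\}.$$

Put $v_t=w\Delta_t\Pi g_t/p_t$ and $\Theta_\Pi=\iint w\Delta\,\Pi g\,dr\,d\mu$. Applying this expansion to $\iint\widehat\omega g\Pi g$, we find that (3) equals

$$\begin{aligned}
\Theta_\Pi&+\sum_{l=1}^2\Big\{(\mathbb P_0-P)\int f^l_t(R_t)\widehat e^{\,l}_t\,\mu(dt)+P(\phi_l\xi_l)\Big\}\\
&-(\mathbb P_3-P)\int(K_\nu*v_t)(R_t)\,\mu(dt)+O_{L^1}\Big(\rho+n^{-2/3}\iint|v|\,dr\,d\mu\Big).
\end{aligned}\tag{11}$$

**Proof of Theorem 1** Here $\Pi$ is the identity, so $\Theta_\Pi=\Theta$, $|f^l_t|\lesssim w|\Delta_t|$ and $v_t=w\Delta_t^2$. The two empirical integrands and the functions $\phi_l$ all have second moment $\lesssim\Theta$. The $\phi_l$ depend only on fold 3, so (9) applies to them conditionally. Since also $n^{-2/3}\Theta\lesssim\sqrt{\Theta/n}$, (11) gives the risk bound.

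Now fix the law and $\mu$. For either choice of $\kappa$, we have $\rho=o(n^{-1/2})$, and the following limits hold in mean square:

$$f^l_t\to w\Delta_t,\qquad K_\nu*v_t\to w\Delta_t^2,\qquad\widehat e^{\,l}_t\to e_t .$$

Sample splitting and (9) let us substitute these limits in (11) at cost $o_P(n^{-1/2})$. Apply (10) with $\phi=\int w(R_t)\Delta_t(R_t)\mathbf 1\{T\le t\}\,\mu(dt)$, and average over the four relabelings. With $\mathbb P$ the empirical measure of the whole sample, the estimator equals

$$\Theta_\Pi+(\mathbb P-P)\int\varphi_t\,\mu(dt)+o_P(n^{-1/2}).\tag{12}$$

The central limit theorem finishes the proof. ∎

**Smoothness at most landmarks** Norms of functions of $r$ are now taken in $L^2[a,b]$.

**Lemma 3** *Let $0<\beta<1$, and let $\sigma$ be a probability measure on $\mathcal T$ with $\sigma(I)\lesssim|I|^\beta$ for all intervals $I$. For every law of $T$ given $X$ and every power of two $k\ge2$,*

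$$\int\|g_t-\Pi_kg_t\|^2\,\sigma(dt)\lesssim k^{-\beta}\log^2k .$$

**Proof** Let $d_t=g_t-\Pi_kg_t$ on $[a,b]$, extended by zero, and put $\mathcal V=\int\|d_t\|^2\sigma(dt)$. Both $\mathbf 1\{T\le t\}$ and $R_t$ are nondecreasing in $t$ with values in $[0,1]$. Hence

$$\mathcal V=\mathbb E\int d_t(R_t)\big(\mathbf 1\{T\le t\}-R_t\big)\,\sigma(dt)\le2\,\mathbb E\sup_u\Big|\int_u^{t_2}d_t(R_t)\,\sigma(dt)\Big|.\tag{13}$$

The right side involves only $X$, so it can be bounded under $Q$. We have

$$\int d_t(R_t)d_s(R_s)\,dQ=\iint d_t(r)\,d_s\big(r+(s-t)y\big)\,q_{t,s}(r,y)\,dr\,dy.$$

The primitive of $d_s$ vanishes at all bin endpoints, so its norm is at most $\ell\|d_s\|$. Apply Cauchy–Schwarz in $r$, either directly or after integrating by parts in $y$. This bounds the last display by a constant times

$$\|d_t\|\,\|d_s\|\min\{1,(k|s-t|)^{-1}\}.$$

The $\sigma(ds)$-integral of the minimum is $\lesssim\sum_{i\ge0}2^{-i}(2^i/k)^\beta\lesssim k^{-\beta}$. Therefore, for every interval $I$,

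$$\int\Big\{\int_Id_t(R_t)\,\sigma(dt)\Big\}^2dQ\lesssim k^{-\beta}\int_I\|d_t\|^2\,\sigma(dt).\tag{14}$$

We finish with the Rademacher–Menshov argument. Bisect $\mathcal T$ repeatedly until it has $k$ pieces. Every $[u,t_2]$ is the union of at most one interval from each generation and part of one finest interval. The squared supremum in (13) is thus at most a constant times

$$\log k\,\Big[\sum_{I\text{ dyadic}}\Big\{\int_Id_t(R_t)\,\sigma(dt)\Big\}^2+k^{-\beta}\int d_t(R_t)^2\,\sigma(dt)\Big].$$

By (14), its $Q$-integral is $\lesssim\mathcal Vk^{-\beta}\log^2k$. So $\mathcal V^2\lesssim\mathcal Vk^{-\beta}\log^2k$. ∎

**Proof of Theorem 2** Let $\mathcal E$ be the Borel set of $t$ for which no $\beta>1/2$ satisfies $\|g_t-\Pi_kg_t\|^2=O(k^{-\beta})$ along the powers of two. Suppose that its dimension exceeds $1/2$. Frostman's lemma (Mattila, 1995, Chapter 8) then gives a probability measure $\sigma$ on $\mathcal E$ with $\sigma(I)\lesssim|I|^\beta$ for some $\beta\in(1/2,1)$. For $1/2<\beta'<\beta$, Lemma 3 shows that

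$$\sum_{k=2,4,8,\dots}k^{\beta'}\|g_t-\Pi_kg_t\|^2<\infty\quad\text{for }\sigma\text{-almost every }t,$$

which is a contradiction.

Fix $t_0\notin\mathcal E$ and drop the subscript $t_0$. The estimator $\widehat\theta$ uses $X$ only through $R$. We may therefore derive (12) with $R$ in place of $X$, which requires only $C\perp\!\!\!\perp T\mid R$.

It remains to bound the bias. The function $\omega=w/p$ has bounded variation, so $\|\omega-\Pi\omega\|^2\lesssim1/k$. Also $w\Delta=\omega g$, and $(\Pi\omega)(\Pi g)$ is constant on bins. Since $\Pi$ is an orthogonal projection,

$$|\Theta_\Pi-\theta(t_0)|\le\|\omega g-(\Pi\omega)(\Pi g)\|\,\|g-\Pi g\|\lesssim\|g-\Pi g\|^2+1/k=o(n^{-1/2}).\qquad∎$$

## Appendix B. Proof of Theorem 3

**A family of laws** We give the statistician $(X,T)$, from which censoring can be simulated. Fix a law $P_0$ with $P_0(T\le t\mid X)=R_t$ on $\mathcal T$. For Borel $f$ with $|f|\le\epsilon$, define

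$$\frac{dP_f}{dP_0}=1+f(X)\zeta,\qquad\zeta=\frac{\mathbf 1\{T\le t_1\}}{R_{t_1}}-\frac{\mathbf 1\{T>t_2\}}{1-R_{t_2}}.$$

Then $|f\zeta|\le1/2$, the law of $X$ is unchanged, and $P_f(T\le t\mid X)=R_t+f(X)$ on $\mathcal T$. Thus $P_f(T>t_2\mid X)\ge\epsilon$, and the calibration error is

$$\theta_f(t)=\mathbb E\big[w(R_t)\,\mathbb E\{f(X)\mid R_t\}^2\big].$$

Write $\Theta_f$ for its window average. By Assumption 2, $\mathbb Ew(R_t)\asymp1$.

**Lemma 4** *Let $S_j$ be finitely many independent uniform signs, and let $f_S=\sum_jS_j\psi_j$ for functions $\psi_j$ of $X$. Suppose that $|\bar f|\le\epsilon$ and that $|\bar f+f_S|\le\epsilon$ for all signs. Let $\bar P$ be the mixture of $P^n_{\bar f+f_S}$, conditioned on an event for the signs of probability at least $1/24$. If*

$$\varrho^2=n^2\sum_{i,j}(\mathbb E|\psi_i\psi_j|)^2$$

*is below a small constant, then $\chi^2(\bar P,P_{\bar f}^n)\lesssim\varrho$.*

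**Proof** For an independent copy $S'$, put $Z=\mathbb E_{P_0}[f_Sf_{S'}\zeta^2/(1+\bar f\zeta)]$. This is a bilinear form in the signs with $n\|Z\|_2\lesssim\varrho$. The divergence is the conditional mean of $(1+Z)^n-1$, so it is at most $24^2\,\mathbb E(e^{n|Z|}-1)$. For polynomials of degree two in independent signs, hypercontractivity gives $\|Z\|_j\le j\|Z\|_2$ for $j\ge1$ (O'Donnell, 2014, Theorem 9.21). Hence $\mathbb E(e^{n|Z|}-1)\le\sum_{j\ge1}(en\|Z\|_2)^j$. ∎

**The term $\rho$** Take $q=0$ for the unrestricted class. Put

$$N=n^2h,\qquad J=\lceil(1+N)^{1/(4q+4)}\rceil,\qquad\ell=h/J.$$

Let $s_1,\dots,s_J$ be the left endpoints of the $J$ equal subintervals of $W$. Choose a smooth $\psi\ge0$, supported in $[-1,1]$, whose integer translates sum to one. Define

$$\psi_{ij}(x)=\psi\big(m(s_i,x)/\ell-j\big),\qquad f=\alpha\sum_{i,j}S_{ij}\psi_{ij},\qquad\alpha^2\le\frac{c_0}{\sqrt{(1+N)\log(eJ)}}.$$

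Then $|f|\le\alpha J\le2\sqrt{c_0}$. The $C^q$ norm of $f$ is at most a constant, depending on $q$, times $\alpha J^{q+1}h^{-q}\lesssim\sqrt{c_0}\,h^{-q}$. For small $c_0$, all these laws therefore lie in the required class.

By (5) and $p_t\le A$, we have $\mathbb E\psi_{ij}\psi_{i'j'}\lesssim\ell/(1+|i-i'|)$. For fixed $i,i'$, these expectations sum to one over $j,j'$. Thus

$$\varrho^2\lesssim n^2\alpha^4\sum_{i,i'}\frac{\ell}{1+|i-i'|}\lesssim\alpha^4N\log(eJ)\le c_0^2.\tag{15}$$

Next, $|R_{s_i}-R_t|\le A|t-s_i|$. Given $R_t$, at most $3+2A|t-s_i|/\ell$ of the numbers $\mathbb E[\psi_{ij}\mid R_t]$, as $j$ varies, are therefore nonzero. They sum to one. By Cauchy–Schwarz, the prior mean $\bar\Theta$ of $\Theta_f$ satisfies

$$\bar\Theta\gtrsim\frac{\alpha^2}h\int_W\sum_{i=1}^J\frac{dt}{1+|t-s_i|/\ell}\gtrsim\alpha^2\log(eJ).$$

At the largest allowed $\alpha$, this is $\gtrsim\rho$. Since $\bar\Theta$ is proportional to $\alpha^2$, we may choose $\alpha$ so that $\bar\Theta=\min(\tau/24,c\rho)$.

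The variable $\Theta_f$ is a positive semidefinite quadratic form in the signs, so $\mathbb E\Theta_f^2\le3\bar\Theta^2$. The Paley–Zygmund and Markov inequalities show that the event $\{\bar\Theta/2\le\Theta_f\le24\bar\Theta\}$ has probability at least $1/12-1/24$. Condition the prior on this event. For small $c_0$, Lemma 4 and (15) place the mixture within total variation distance $1/4$ of $P_0^n$.

Since $\Theta_0=0$, Le Cam's argument gives risk $\gtrsim\bar\Theta\gtrsim\min(\tau,\rho)$. Likewise, under $P_0$, a 95% interval contains zero and reaches $\bar\Theta/2$ with probability at least $0.9-1/4$. Taking $\tau=1$ gives the length bound.

**The term $\sqrt{\tau/n}$** For constant $f$, we have $\Theta_f=f^2\bar w$ with $\bar w\asymp1$. Take $f_1=\min\{\epsilon,\sqrt{\tau/\bar w}\}$ and $f_2=(f_1-c/\sqrt n)_+$. For small $c$, the two sample laws are within total variation distance $1/4$. Their calibration errors are at most $\tau$ and differ by $\gtrsim\min(\tau,\sqrt{\tau/n})$. Taking the larger of the two lower bounds proves the theorem. ∎

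## Appendix C. Proof of Theorem 4

We use the laws $P_f$ of Appendix B, which satisfy

$$\mathrm{TV}(P_f^n,P_{f'}^n)\le n\,\mathbb E|f-f'|,\qquad|\theta_f(t)-\theta_{f'}(t)|\lesssim\mathbb E|f-f'|.\tag{16}$$

Call $t$ *bad for $(f,n)$* if

$$P_f\big(\sqrt n|\tilde\theta_n(t)-\theta_f(t)|>2\log n\big)\ge3/4.$$

For a density $\pi$ on $\mathcal T$, define the energy

$$\mathcal I(\pi)=\iint\Lambda(t-s)\pi(t)\pi(s)\,dt\,ds,\qquad\Lambda(y)=|y|^{-1/2}\{\log(e+1/|y|)\}^{-8}.$$

**Lemma 5** *Let $\delta>0$ and $\|f\|_\infty+2\delta\le\epsilon$. Let $\pi$ be a bounded probability density that vanishes outside a compact subset $F$ of the interior of $\mathcal T$. For all large $n$, there are a function $f'$, a compact set $F'\subset F$ and a bounded probability density $\pi'$ vanishing outside $F'$ such that*

$$\|f'-f\|_\infty\le\delta,\qquad\mathcal I(\pi')\le(1+\delta)\mathcal I(\pi),$$

*and every point of $F'$ is bad for $(f',n)$.*

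**Proof** Put

$$\alpha^2=\frac{\log^2n}{\sqrt n},\qquad J=\frac{\sqrt n}{\log^4n},\qquad\ell=\frac1{n\log^5n},\qquad\ell'=\frac{\ell}{\log n}.$$

Let the $s_i$ be the points in $\mathcal T$ of a grid of spacing $1/J$ with a uniformly random shift. Take independent signs $S_{ij}$ and independent uniform variables $V_i\in[0,1]$. Set

$$\psi_i(x)=S_{i,\lfloor m(s_i,x)/\ell\rfloor},\qquad f'=f+\Big[\sum_i\alpha\sqrt{V_i}\,\psi_i\Big]_\delta,$$

where $[\cdot]_\delta$ denotes truncation to $[-\delta,\delta]$.

*Most points near the grid are bad.* Fix the shift, an index $i$ and a point $t\in F\cap[s_i,s_i+\ell']$. The estimates below are uniform in these choices. Let $\bar f$ be defined like $f'$ with term $i$ omitted, and put $f^*=\bar f+\alpha\sqrt{V_i}\psi_i$.

For large $n$, we have $|f^*|\le\epsilon$, and $f'(x)=f^*(x)$ unless the sum without term $i$ exceeds $\delta/2$ in absolute value. Since $J\alpha^2=\log^{-2}n$, Hoeffding's inequality bounds the probability of this by $2\exp(-c\delta^2\log^2n)$. By (16), we may replace $f'$ by $f^*$ in both the sample law and the target.

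We have $\psi_i(X)=S_{i,\lfloor R_t/\ell\rfloor}$ unless $R_t$ is within $A\ell'$ of a multiple of $\ell$, an event of probability $O(\ell'/\ell)$. Hence

$$\mathbb E[w(R_t)\mathbb E(\psi_i\mid R_t)^2]=\mathbb Ew(R_t)+o(1).$$

Given $\bar f$, the cross term $\mathbb E[w(R_t)\mathbb E(\bar f\mid R_t)\psi_i]$ has mean zero and variance $O(\ell)$ over the signs. As $\sqrt\ell=o(\alpha)$, it follows that

$$\theta_{f^*}(t)=\theta_{\bar f}(t)+\alpha^2V_i\,\mathbb Ew(R_t)+o_P(\alpha^2).\tag{17}$$

Given $(\bar f,V_i)$, Lemma 4 applies to the signs $S_{ij}$ with $\varrho^2\lesssim n^2\alpha^4\ell=1/\log n$. So the joint law of $(\bar f,V_i,\text{sample})$ is within $o(1)$, in total variation, of a law under which $V_i$ is independent of $(\bar f,\text{sample})$.

Now $V_i$ is uniform and $n^{-1/2}\log n=o(\alpha^2)$. By (17), the probability that $\sqrt n|\tilde\theta_n(t)-\theta_{f'}(t)|\le2\log n$, taken over both the construction and the sample, tends to zero. By Markov's inequality, $t$ is bad for $(f',n)$ with probability $1-o(1)$.

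*The energy barely grows.* Let $E=\bigcup_i[s_i,s_i+\ell']$ and $\pi_1=\pi\mathbf 1_E/(J\ell')$. Each point of $F$ lies in $E$ with probability $J\ell'$. Then $\int\pi_1\to1$ in mean. For continuous $\pi$ this is convergence of Riemann sums, and the general case follows by $L^1$ approximation. By the previous step, the $\pi_1$-mass of the bad points also tends to one in probability.

Averaging over the shift gives

$$\mathbb E\,\mathcal I(\pi_1)=\int\Lambda(y)\,c_n(y)\Big\{\int\pi(t)\pi(t+y)\,dt\Big\}dy.$$

The function in braces is continuous and compactly supported. The function $c_n$ is a sum of triangular spikes centered at the multiples of $1/J$, each of half-width $\ell'$ and integral $1/J$. The spike at zero contributes

$$O\big(J^{-1}(\ell')^{-1/2}\log^{-8}n\big)=O(1/\log n).$$

The other spikes form a Riemann sum converging to $\mathcal I(\pi)$, the singularity being dominated by $|y|^{-1/2}$.

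Markov's inequality now shows that $\mathcal I(\pi_1)\le(1+\delta/2)\mathcal I(\pi)$ with probability bounded away from zero. For large $n$, some realization has this property and gives the bad points of $F$ mass $1-o(1)$. Choose a compact set $F'$ of such points with nearly the same mass, and let $\pi'$ be the normalized restriction of $\pi_1$ to $F'$. ∎

**Completing the proof** Start with $f_0=0$, $n_0=1$ and the uniform density on a compact interval inside the interior of $\mathcal T$. Apply Lemma 5 repeatedly, with

$$\delta_j=2^{-j}\min(\epsilon/4,\,n_{j-1}^{-2}),$$

to obtain functions $f_j$, increasing sample sizes $n_j$, nested compact sets $F_j$ and densities $\pi_j$.

The $f_j$ converge uniformly to a function $f$ with $|f|\le\epsilon$ and $\|f-f_j\|_\infty\le n_j^{-2}$. Every point of $F=\bigcap_jF_j$ is bad for every pair $(f_j,n_j)$. By (16), the inequality in Theorem 4 holds under $P_f$ at each such point.

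Finally, the energies $\mathcal I(\pi_j)$ are bounded, because $\prod_j(1+\delta_j)<\infty$. A weak limit point of the $\pi_j$ is a probability measure on $F$, and it has finite $\Lambda$-energy by lower semicontinuity. Its energy for the kernel $|y|^{-\beta}$ is then finite for every $\beta<1/2$. A compact set carrying a probability measure of finite $\beta$-energy has Hausdorff dimension at least $\beta$ (Mattila, 1995, Chapter 8). Hence $F$ has dimension at least $1/2$. ∎
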